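# Sharp Multiscale Extinction Time and Exponential Law for a Finite System of Interacting Stochastic Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extinction time of the discrete-time system of $N$ leaky components of Brochini and Abadi, with leakage factor $\mu$, gain $w$ and initial potentials at most $\gamma=w/(1-\mu)$. For $\gamma\ge1$, they predicted a mean of order $N^m$, where $m$ is the first integer with $\mu^m\gamma<1$. We prove this prediction for the system started in its metastable set, compute the prefactor, and show that the limit law is exponential. The formula has relative error $(\log N)^{O(1)}/N$, uniformly on compact subsets of $\{0<\mu<1,\ \gamma\ge1\}$, so it also describes the transitions between consecutive scales. For fixed $\gamma>1$ we then let $\mu\to1$, with $N(1-\mu)$ above a large constant. The exponential law persists, and the polynomial scales pass into an exponential one. For $\gamma\le1$ we find the mean up to a bounded error.

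## 1 Introduction

A finite particle system with a trap eventually stops, and the time it takes reflects the phase of the corresponding infinite system. The classical example is the supercritical contact process on a box, whose lifetime is exponentially long in the volume and asymptotically memoryless [5, 11]. Exponential limit laws are also known for several continuous-time networks of spiking neurons [1, 2, 9] related to the model of Galves and Löcherbach [7]. For a mean-field network with saturating rates, Löcherbach and Monmarché [10] obtained, under conditions on the parameters, an exponential lower bound on the last spiking time and an exponential law for certain exit times.

We consider the model of Brochini and Abadi [4], in which the lifetime is only polynomial. At each step at most one of $N$ components fires. All potentials are multiplied by $\mu<1$. If a component has fired, it is reset to zero and the others gain $w$. Sustained firing drives the potentials towards $\gamma=w/(1-\mu)$, and a component with potential at least one fires whenever it is selected.

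The theorem of [4] states that the time $\tau$ of the last fire is almost surely finite. For $\gamma>1$, a heuristic argument and simulations in that paper indicate much more. A failure to fire costs a factor of order $1/N$, and
$$m=\min\{k\ge0:\mu^k\gamma<1\}$$
failures are needed to bring the potentials below one. The mean of $\tau$ should therefore be proportional to $N^m$. The simulations also suggest an exponential law, which, as noted in [10], was left unproved. We know of no later proof of either statement.

Our main result proves both and identifies the constant. Let $(\mu,\gamma)$ range over a compact subset of $(0,1)\times[1,\infty)$, and start the system in its metastable set. Then $\tau/\mathbb E\tau$ is asymptotically exponential, and
$$
\frac1{\mathbb E\tau}=\left(\frac{\kappa(\mu,\gamma)}{N^m}+\frac{\kappa(\mu,\mu^{-m})}{N^{m+1}}\right)\left(1+O\Big(\frac{(\log N)^C}{N}\Big)\right).
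$$
Here $\kappa>0$ is an explicit sum over the possible positions of $m$ failures, which need not be consecutive. The second term matters when $\gamma$ is within $O(1/N)$ below the transition value $\mu^{-m}$. Any other initial state in $[0,\gamma]^N$ changes the limit law only by an explicit atom at zero (Theorem 5.2).

We also let the number of necessary failures diverge. Put $M=1/(1-\mu)$. For $\gamma\ge1$ bounded, $\mu$ bounded away from zero and $N/M$ above a constant, Theorem 5.1 determines the mean from the metastable set up to a factor $e^{O(M)}$, and bounds the distance to the exponential law. In particular, if $\gamma>1$ is fixed and $M,\ N/M\to\infty$, the limit law is exponential and
$$\log\mathbb E\tau\sim(\log\gamma)\,M\log(N/M).$$
We do not identify the prefactor in this regime. Proposition 5.4 treats the mean for $\gamma\le1$.

The metastable set, the division into three regimes and the exponent $m$ come from [4]. Integer exponents that count the necessary rare events also occur in the work of Wang and Rhee [13] on truncated heavy-tailed noise. Our contraction estimate is the classical one for chains with complete connections [6], and the one-dimensional chain of Section 2 is of the type studied by Karlin [8]. Deriving exponentiality from a coupling follows [3, 10], and we conclude with the equilibrium distribution, as in [12]. No result of these papers is needed in the proofs.

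Sections 3 and 4 contain the estimates on the dynamics. The theorems are stated and proved in Section 5 and illustrated in Section 6.

## 2 The Model

Fix $0<\mu<1$ and $w>0$, and let $\phi(x)=\min(x,1)$. Let $(I_n,\xi_n)_{n\ge1}$ be independent and uniform on $\{1,\dots,N\}\times(0,1)$. Set
$$
Y_n=\mathbf 1\{\xi_n<\phi(U_{n-1}(I_n))\},\qquad
U_n(i)=\begin{cases}0&\text{if }Y_n=1\text{ and }i=I_n,\\ \mu U_{n-1}(i)+wY_n&\text{otherwise.}\end{cases}
$$
This is the Markov chain of [4]. We call step $n$ a *fire* if $Y_n=1$ and a *failure* otherwise. The extinction time is $\tau=\sup\{n\ge1:Y_n=1\}$, with $\sup\emptyset=0$. We write $F=\sum_nY_n$, and $\mathcal F_n$ for the history up to time $n$. Put
$$
M=\frac1{1-\mu},\qquad \gamma=wM,\qquad \varepsilon=\frac{\gamma M}{N},\qquad \|u\|=\frac1N\sum_i|u(i)|.
$$

The state space is the invariant cube $\Omega=[0,\gamma]^N$. The metastable set $\mathbf B$ consists of the $u\in\Omega$ whose $i$-th smallest coordinate is at least
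$$b(i)=\gamma(1-\mu^{i-1}),\qquad i=1,\dots,N.$$
In particular $b\in\mathbf B$.

The *free system* is defined in the same way but without resets: every coordinate follows $x\mapsto\mu x+wY_n$. Let $H(u)$ be the probability that the free system started at $u$ fires finitely often. A constant vector stays constant and performs the one-dimensional chain that moves from $x$ to $\mu x+w$ with probability $\phi(x)$, and to $\mu x$ otherwise. The function $h(x)=H(x,\dots,x)$ does not depend on $N$, and
$$
h(x)=\phi(x)h(\mu x+w)+(1-\phi(x))h(\mu x).\tag{1}
$$
If $\gamma\ge1$, then $H=0$ on $[1,\gamma]^N$.

For $\gamma\ge1$ define
$$
\delta=1-\mu^m\gamma,\qquad \lambda=\Big(\frac MN\Big)^m\Big(\delta+\frac1N\Big).
$$
Note that $1\le m\le1+M\log\gamma$ and $\mu\le\mu^m\gamma<1$.

Fix $\Gamma\ge2$. We use two sets of assumptions:

- **(A)** $1\le\gamma\le\Gamma$, $\ 1/\Gamma\le\mu<1$ and $N\ge C_0M$.
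- **(A′)** Assumption (A) holds and $M\le\Gamma$.

Here $C_0\ge4\Gamma$ is a sufficiently large constant depending only on $\Gamma$. All constants $c,C>0$ depend only on $\Gamma$ and may change from line to line. We write $\tilde O(x)$ for a quantity bounded in absolute value by $C(\log N)^Cx$.

## 3 Potential evolution

Two copies driven by the same variables $(I_n,\xi_n)$ are said to *agree* at step $n$ if they have the same value of $Y_n$.

**Lemma 3.1.** *Two copies of the system, or two copies of the free system, started at $u,v\in\Omega$ ever disagree with probability at most $M\|u-v\|$.*

*Proof.* From states $u,v$, the next step is a disagreement with probability at most $\|u-v\|$. At an agreement both copies apply the same map, which contracts every coordinate by a factor $\mu$ at least. Summing $\mu^n\|u-v\|$ over $n\ge0$ gives the bound. ∎

Thus the probability of any event determined by $(Y_n)$ is $M$-Lipschitz in the initial state. This applies to $H$ and $h$. Comparing with $v=0$ gives $\mathbb P_u(\tau>0)\le M\|u\|$. Moreover, after $\ell$ consecutive agreements (respectively, failures), the conditional probability of a later disagreement (respectively, fire) is at most
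$$
\gamma M\mu^\ell.\tag{2}
$$

The next lemma bounds the total effect of the resets.

**Lemma 3.2.** *Let $u\le\bar u$ in $\Omega$ with $\|\bar u-u\|\le\varepsilon$. Start the system at $u$, and set $\bar U_0=\bar u$ and $\bar U_n(i)=\mu\bar U_{n-1}(i)+wY_n$. Then $U_n\le\bar U_n$ and $\|\bar U_n-U_n\|\le\varepsilon$ for all $n$.*

*Proof.* Each difference $\bar U(i)-U(i)$ is multiplied by $\mu$, except that of a firing component, which takes a value in $[0,\gamma]$. Since $\mu\gamma M+\gamma=\gamma M$, the sum of the differences stays at most $\gamma M$. ∎

We use this in two ways. Taking $\bar u=u$ shows that the system and the free system, both started at $u$, disagree during the first $n$ steps with probability at most $n\varepsilon$.

For $u\in\mathbf B$ we may instead take $\bar u=(\gamma,\dots,\gamma)$. All coordinates of $\bar U_n$ then equal
$$X_n=\gamma-w\sum_{s=1}^n\mu^{n-s}(1-Y_s),$$
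and
$$
\mathbb P(Y_{n+1}=0\mid\mathcal F_n)=(1-X_n)_++\frac{D_n}N,\qquad D_n=\sum_i\big[\phi(X_n)-\phi(U_n(i))\big]\in[0,\gamma M].\tag{3}
$$

**Lemma 3.3.** *After $L\le N$ consecutive fires, the state is within distance $\gamma\mu^L$ of $\mathbf B$. If the $L$ firing components are distinct, it is within distance $\gamma\mu^L$ of a permutation of $b$.*

*Proof.* A component whose last fire occurred $j<L$ steps ago has potential $\gamma(1-\mu^j)$. All other potentials lie in $[\gamma(1-\mu^L),\gamma]$. Replacing them by $\gamma$ proves the first claim. Replacing them by $b(L+1),\dots,b(N)$ proves the second. ∎

We will also use the elementary bound
$$
\prod_{k\ge1}(1-q^k)\ge\exp\Big(-\frac{2q}{1-q}\Big),\qquad 0<q<1.\tag{4}
$$
It follows from $-\log\prod_k(1-q^k)=\sum_j q^j/(j(1-q^j))$ and $1-q^j\ge j(1-q)q^{j-1}$.

## 4 The three regimes

### 4.1 Firing blocks

By (3), failures are dominated by independent Bernoulli variables as long as $X_n\ge1$. We first estimate the loss of potential that such variables can cause.

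**Lemma 4.1.** *Let $(\chi_a)_{a\ge0}$ be independent Bernoulli variables of parameter $\varepsilon\in(0,1)$. Put $Z=w\sum_a\mu^a\chi_a$ and $z_k=\gamma(1-\mu^k)$. Then for every $k\ge0$,*
$$\mathbb E(Z-z_k)_+\le\gamma Me^{3M}\varepsilon^{k+1}.$$

*Proof.* Let $a_1<a_2<\cdots$ be the indices with $\chi_a=1$. The integers $g_j=a_j-(j-1)$ are nonnegative and nondecreasing. With $g=g_{k+1}$,
$$
Z-z_k=w\sum_{j>k}\mu^{a_j}-w\sum_{j\le k}\mu^{j-1}(1-\mu^{g_j})\le\gamma\mu^{k+g}-w\mu^k\sum_{j\le k}(1-\mu^{g_j}).
$$
So $Z>z_k$ implies $\sum_{j\le k}(1-\mu^{g_j})<M\mu^g$. If $g\ge1$, concavity gives $1-\mu^{g_j}\ge(g_j/g)(1-\mu^g)$, whence
$$
\sum_{j\le k}g_j\le\frac{Mg}{\mu^{-g}-1}\le\frac M{\log(1/\mu)}\le M^2.
$$
This bound is trivial if $g=0$.

Thus $(g_1,\dots,g_k)$ encodes a partition of an integer at most $M^2$. By the generating function of partitions and (4) with $q=e^{-1/M}$, there are at most $q^{-M^2}\prod_j(1-q^j)^{-1}\le e^{3M}$ of these. Each value of $(g_1,\dots,g_k,g)$ has probability at most $\varepsilon^{k+1}$, and $Z-z_k\le\gamma\mu^g$. Summing over $g$ finishes the proof. ∎

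**Lemma 4.2.** *Assume* (A) *and let $v\in\mathbf B$. Under $\mathbb P_v$, the probability that the first $n$ steps contain $m+1$ consecutive failures is at most $ne^{CM}\lambda$. Consequently,*
$$\mathbb P_v(\tau\le n)\le(n+1)e^{CM}\lambda.$$

*Proof.* Realize the process with independent uniform variables $\zeta_n$. Declare step $n+1$ a failure when $\zeta_{n+1}$ is smaller than the probability in (3), and otherwise choose the firing component with its conditional law. Let $\chi_n=\mathbf 1\{\zeta_n<\varepsilon\}$, and let $\sigma$ be the first failure at which $\chi_n=0$.

For $n<\sigma$ we have $X_n\ge\gamma-w\sum_{s=1}^n\mu^{n-s}\chi_s$. Since $D_n/N\le\varepsilon$,
$$
\mathbb P(\sigma=n+1)\le\mathbb E\big[(1-X_n)_+;\ \sigma>n\big]\le\mathbb E\big(Z-(\gamma-1)\big)_+.
$$
Now $z_{m-1}\le\gamma-1=z_m-\delta$ and $z_m-z_{m-1}=\gamma\mu^{m-1}/M\ge1/M$. Hence $\gamma-1=\alpha z_{m-1}+(1-\alpha)z_m$ for some $\alpha\in[0,1]$ with $\alpha\le M\delta$. Convexity and Lemma 4.1 give
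$$
\mathbb P(\sigma=n+1)\le\gamma Me^{3M}\big(M\delta\varepsilon^m+\varepsilon^{m+1}\big)\le e^{CM}\lambda,
$$
where we used $\gamma^m\le e^{CM}$.

Before $\sigma$, a run of $m+1$ failures requires a run of $m+1$ ones in $\chi$. At a given position this has probability $\varepsilon^{m+1}\le e^{CM}\lambda$. This proves the first claim. The second follows because $\tau\le n$ forces failures at steps $n+1,\dots,n+m+1$. ∎

### 4.2 Non-firing blocks

The opposite bound comes from the probability that a non-firing block never ends.

**Lemma 4.3.** *Assume* (A). *For every $u\in\Omega$,*
$$\mathbb E_u\tau\le e^{CM}\lambda^{-1}\,\mathbb P_u(\tau>0).$$

*Proof.* Let $\rho$ be the time of the first fire. Since $\phi(\mu^kx)\le\gamma\mu^k\phi(x)$ on $[0,\gamma]$, we have $\mathbb P_u(\rho=k+1)\le\gamma\mu^k\mathbb P_u(\rho=1)$. Therefore $\mathbb E_u[\rho;\rho<\infty]\le\gamma M^2\mathbb P_u(\rho<\infty)$. Summing over the gaps between fires gives
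$$
\mathbb E_u\tau\le\gamma M^2\,\mathbb E_uF\le\gamma M^2\,\mathbb P_u(\tau>0)\Big(1+\sup_{v\in\Omega}\mathbb E_vF\Big).
$$

Let $r=1+\lfloor1/(2w)\rfloor$, so that $M/(2\gamma)\le r\le1+M/2\le N/2$. It suffices to prove
$$\mathbb P_v(F\le r)\ge e^{-CM}\lambda\qquad\text{for all }v\in\Omega.$$
Indeed, the strong Markov property at every $(r+1)$-th fire then gives $\mathbb E_vF\le(r+1)e^{CM}/\lambda$.

The components that have already fired have potentials no larger than the others. So after $j<r$ fires, the next fire, given that it occurs, comes from a new component with probability at least $1-j/N\ge1/2$. Hence, with probability at least $2^{-r}$, either $F<r$ or the first $r$ fires come from distinct components.

In the second case, these $r$ components have potentials at most $(r-1)w\le1/2$ at the time of the $r$-th fire. After $k$ further failures their potentials are at most $\mu^k/2\le\phi(\mu^k\gamma)/2$, and all potentials are at most $\mu^k\gamma$. The probability of never firing again is thus at least
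$$
\prod_{k\ge0}\Big[1-\Big(1-\frac r{2N}\Big)\phi(\mu^k\gamma)\Big]\ge\Big(\frac r{2N}\Big)^m\max\Big(\delta,\frac r{2N}\Big)\prod_{j\ge1}(1-\mu^j).
$$
By (4), this is at least $e^{-CM}\lambda$. ∎

### 4.3 The mixed regime

We next show that a system which survives forgets its initial state.

**Lemma 4.4.** *Assume* (A). *There is an integer $n_1\le e^{CM}(\log N)^2$, with $\gamma M\mu^{n_1}\le\lambda$, such that the following holds. If $U$ starts at $u\in\Omega$ and $U'$ starts at $v\in\mathbf B$, with the same driving variables, then*
$$
\mathbb P\big(\tau>n_1\text{ and the copies disagree at some step after }n_1\big)\le e^{CM}(\log N)^2\lambda,
$$
*where $\tau$ is the extinction time of $U$.*

*Proof.* Suppose that, at some stopping time, $U$ has just fired and $U'$ has not yet had $m+1$ consecutive failures. We claim that the copies agree from then on with conditional probability at least $\beta=e^{-CM}$.

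After a fire, and also in any state of $\mathbf B$, all potentials but one are at least $w$. So at this stopping time, $N-2$ components have potential at least $w\mu^m\ge\mu/M$ in both copies. After $k\ge1$ common fires, $N-2-k$ components have potential at least $1-\mu^k$ in both.

Take $k_0=\lceil M\log2\gamma\rceil$. For $C_0$ large we have $k_0+2\le N/2$. The next $k_0$ steps are therefore common fires with probability at least
$$2^{-k_0}\frac\mu M\prod_{k\ge1}(1-\mu^k)\ge e^{-CM}.$$
The distance between the copies is then at most $\gamma\mu^{k_0}\le1/2$. By the proof of Lemma 3.1, they agree forever after with probability at least $\prod_{j\ge0}(1-\mu^j/2)\ge e^{-M}$. This proves the claim.

Set $\ell=\lceil M\log(\gamma M/\lambda)\rceil$, $J=\lceil\beta^{-1}\log(1/\lambda)\rceil$ and $n_1=2\ell J$. Then $\gamma M\mu^\ell\le\lambda$, and $n_1\le e^{CM}(\log N)^2$ because $\lambda\ge N^{-m-1}$. Split the first $n_1$ steps into $J$ blocks of length $2\ell$. Call a block *decisive* if one of the following occurs:

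1. $U$ does not fire in the first half of the block.
2. $U'$ has had $m+1$ consecutive failures by the end of the block.
3. The copies agree at $\ell$ consecutive steps of the block.

Apply the claim at the first fire of $U$ in the block. It shows that each block is decisive with conditional probability at least $\beta$. So no block is decisive with probability at most $(1-\beta)^J\le\lambda$.

By Lemma 4.2, case 2 occurs with probability at most $n_1e^{CM}\lambda$. By (2) and a union bound, the probability that case 1 is followed by a fire of $U$, or case 3 by a disagreement, is at most $2n_1\lambda$. Outside these events, either $\tau\le n_1$ or the copies agree after $n_1$. ∎

When $M$ is bounded we can say more. Under (A′), put
$$
L=\lceil(m+3)M\log N\rceil,\qquad n_2=2L^3,
$$
so that $\mu^L\le N^{-m-3}$. Call a time $n\ge L$ *calm* if steps $n-L+1,\dots,n$ are all fires. Let $\nu\le\infty$ be the first calm time.

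**Lemma 4.5.** *Assume* (A′). *Uniformly in $u\in\Omega$:*

*(a) $\mathbb P_u(\nu>n_2,\ \tau>n_2)=O(N^{-m-3})$ and $\mathbb E_u\min(\nu,\tau)=\tilde O(1)$.*

*(b) $H(u)=\mathbb P^{\rm free}_u(\nu>n_2)+O(N^{-m-3})$.*

*(c) $\mathbb P_u(\nu=\infty)=H(u)+\tilde O(1/N)$.*

*Proof.* After $k$ consecutive fires, $N-k$ components have potential at least $1-\mu^k$. So any fire is followed by $L$ more with probability at least $\prod_{k=1}^L(1-k/N)(1-\mu^k)\ge c$. Consequently each block of $2L$ steps contains $L$ consecutive fires or $L$ consecutive failures with conditional probability at least $c$. By (2),
$$\mathbb P_u(\nu>n_2,\ \tau>n_2)\le(1-c)^{L^2}+\gamma M\mu^L=O(N^{-m-3}).$$
The Markov property at time $n_2$ and Lemma 4.3 give
$$\mathbb E_u\min(\nu,\tau)\le n_2+C\lambda^{-1}\,\mathbb P_u(\nu>n_2,\ \tau>n_2)\le n_2+C.$$
This proves (a).

The first bound in (a) holds for the free system by the same argument. At a calm time, all coordinates of the free system are within $\gamma\mu^L$ of $\gamma$, so $H\le\gamma M\mu^L$ there. These two facts give (b).

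Finally, (a) shows that $\mathbb P_u(\nu=\infty)=\mathbb P_u(\nu>n_2)+O(N^{-m-3})$. The system and the free system agree up to time $n_2$ except with probability $n_2\varepsilon$. So (c) follows from (b). ∎

**Remark 4.1.** The proof of (b) remains valid, with the same $L$ and $n_2$, if $\gamma$ is replaced by any number in $[1,\Gamma^2]$.

## 5 Extinction Time

### 5.1 Time scale and exponential law

The first theorem allows $\mu$ to approach one as $N$ grows.

**Theorem 5.1.** *Assume* (A). *Let $v\in\mathbf B$ and $T=\mathbb E_v\tau$.*

*(a) The mean satisfies*
$$
e^{-CM}\le T\,\Big(\frac MN\Big)^m\Big(1-\mu^m\gamma+\frac1N\Big)\le e^{CM}.
$$

*(b) With $\eta=e^{CM}(\log N)^3/T$,*
$$
\sup_{t\ge0}\big|\mathbb P_v(\tau>tT)-e^{-t}\big|\le\eta,
\qquad
\sup_{u\in\Omega}\ \sup_{t\ge\eta}\Big|\mathbb P_u(\tau>tT)-\frac{\mathbb E_u\tau}{T}e^{-t}\Big|\le\eta.
$$

*Proof.* (a) The upper bound is Lemma 4.3. For the lower bound, (3) and $\varepsilon\le1/4$ give $T\ge2(1-\varepsilon)^2>1$. Lemma 4.2 gives $\mathbb P_v(\tau\le n)\le(n+1)a$ with $a=e^{CM}\lambda$. If $a\le1/2$, the choice $n+1=\lfloor1/(2a)\rfloor$ yields $T\ge1/(8a)$. If $a>1/2$, this follows from $T>1$.

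(b) Write $S_u(n)=\mathbb P_u(\tau>n)$ and $S=S_v$. Let $\eta_j$ denote any quantity bounded in absolute value by $e^{CM}(\log N)^j\lambda$. By (a), we may replace $\lambda$ by $1/T$ in this bound. Below, $s$ and $t$ are integers.

*Step 1.* For $u\in\Omega$ and $t\ge2n_1$,
$$\mathbb P_u(t-n_1<\tau\le t+n_1)=\eta_2.\tag{5}$$
To see this, start a copy from $v$ at time $t-2n_1$. By Lemma 4.4, outside an event of probability $\eta_2$, if $\tau>t-n_1$ then the two copies have the same last fire. By Lemma 4.2, the new copy lives for at most $3n_1$ steps with probability $\eta_2$.

*Step 2.* For $u\in\Omega$, $t\ge2n_1$ and $s\ge0$,
$$S_u(t+s)=S_u(t)S(s)+\eta_2.\tag{6}$$
For $s<n_1$ this follows from (5) and Lemma 4.2.

For $s\ge n_1$, let $A\in\mathcal F_t$ be the event that there is a fire in $(t-n_1,t]$. By (5) and (2), the events $A$, $\{\tau>t\}$ and $\{\tau>t+n_1\}$ differ by sets of probability $\eta_2$. Start a copy from $v$ at time $t$. Its lifetime $\tau'$, counted from $t$, is independent of $A$. By Lemma 4.4, the events $\{\tau>t+s\}$ and $\{\tau>t+n_1,\ \tau'>s\}$ differ by a set of probability $\eta_2$. This proves (6).

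*Step 3.* Let $R_u(s)=\sum_{t\ge0}S_u(t+s)=\mathbb E_u(\tau-s)_+$. The Markov property and Lemma 4.3 give $R_u(s)\le\bar TS_u(s)$, where $\bar T=e^{CM}/\lambda$. Hence
$$R_u(s+1)=R_u(s)-S_u(s)\le(1-1/\bar T)R_u(s).$$
So $R_u(t_*)\le1$ for $t_*=\lceil\bar T\log\bar T\rceil$, uniformly in $u$.

Take $u=v$ and sum (6) over $t$. The terms with $t<2n_1$ are bounded trivially, and those with $t\ge t_*$ by the last estimate. We get
$$|R_v(s)-TS(s)|\le2n_1+t_*\eta_2+2=T\eta_3.$$
The function $G=R_v/T$ therefore satisfies $G=S+\eta_3$ and $G(0)=1$. Moreover,
$$G(s+1)=G(s)-S(s)/T=(1-1/T)G(s)+\eta_3/T.$$
Iterating gives $G(s)=(1-1/T)^s+\eta_3$, and so $S(s)=e^{-s/T}+\eta_3$. This is the first assertion.

For general $u$, take $t=2n_1$ in (6) to obtain
$$S_u(n)=S_u(2n_1)e^{-n/T}+\eta_3,\qquad n\ge2n_1.$$
Summing the same instance of (6) over $s$, with the same truncation at $t_*$, gives $\mathbb E_u\tau=S_u(2n_1)T+T\eta_3$. The second assertion follows. ∎

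### 5.2 The prefactor

A *pattern* is a sequence of integers $1=t_1<\dots<t_k$. It describes a history indexed by $\mathbb Z$ in which the steps $t_j$ are failures and all other steps are fires. Associate with it
$$
x_n=\gamma-w\sum_{j:\,t_j\le n}\mu^{n-t_j},\qquad
d_n=\sum_{s\le n,\ s\notin\{t_1,\dots,t_k\}}\big[\phi(x_n)-\phi(x_n-\mu^{n-s}x_s)\big].
$$
Here $x_n-\mu^{n-s}x_s$ is the potential at time $n$ of a component whose last fire was at step $s$. Thus $d_n$ is the value that $D_n$ would take if no component fired twice. Each term is at most $\gamma\mu^{n-s}$, and the most recent fire contributes $\phi(x_n)$. Hence
$$\phi(x_n)\le d_n\le\gamma M.$$
Also, $x_n\ge\mu^j\gamma$ when $j$ failures have occurred. In particular $x_n\ge1$ for $n<t_m$.

For $\gamma\ge1$ define
$$
\boxed{\ \kappa(\mu,\gamma)=\sum_{1=t_1<\dots<t_m}h(x_{t_m})\prod_{j=1}^md_{t_j-1},\qquad
\Lambda_N=\frac{\kappa(\mu,\gamma)}{N^m}+\frac{\kappa(\mu,\mu^{-m})}{N^{m+1}}.\ }
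$$
In $\kappa(\mu,\mu^{-m})$, all quantities are evaluated with $\mu^{-m}$ in place of $\gamma$, so the patterns have $m+1$ failures.

The series converges. Indeed, $x_{t_m}\ge\mu^{m-1}\gamma-w\mu^{t_m-1}\ge1-w\mu^{t_m-1}$. Since $h$ is $M$-Lipschitz and vanishes on $[1,\gamma]$,
$$h(x_{t_m})\le\gamma\mu^{t_m-1}.\tag{7}$$
Only finitely many terms are nonzero unless $\mu^{m-1}\gamma=1$. The pattern $t_j=j$ shows that $\kappa\ge\delta\prod_{j\ge1}(1-\mu^j)>0$. Under (A′), (7) shows that both prefactors are bounded, so $\Lambda_N=O(1/N)$.

Let $\pi(u)=\mathbb P_u(Y_1=0,\ \nu=\infty)$. This is the probability that the system leaves the firing regime at once and never returns to it.

**Lemma 5.1.** *Assume* (A′). *Then $\pi(v)=\tilde O(\lambda)$ uniformly in $v\in\mathbf B$, and*
$$\pi(b)=\Lambda_N+\tilde O(\lambda/N).$$

*Proof.* We have $\pi(v)\le\mathbb P_v(\tau\le n_2)+\mathbb P_v(\nu>n_2,\ \tau>n_2)$. So the first claim follows from Lemmas 4.2 and 4.5(a).

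Let $\mathcal T_k$ be the set of patterns of length $k$ with $t_{j+1}-t_j\le L$ for all $j$. For $k\le m+1$ it has $\tilde O(1)$ elements. Let $A_t$ be the event that the first $k$ failures occur at $t_1,\dots,t_k$. On $A_t$ we have $X_n=x_n$ up to time $t_k$, and $U_{t_k}$ is within $\varepsilon$ of the constant vector $x_{t_k}$ by Lemma 3.2. The Markov property and Lemma 4.5(c) give, for $k\in\{m,m+1\}$,
$$
\pi(b)=\sum_{t\in\mathcal T_k}\mathbb P_b(A_t)\big[h(x_{t_k})+\tilde O(1/N)\big].\tag{8}
$$

*Step 1: the probability of a pattern.* Put $q_n=(1-x_n)_++d_n/N$. We claim that, for $t\in\mathcal T_k$ and $k\le m+1$,
$$
\mathbb P_b(A_t)=\big(1+\tilde O(1/N)\big)\prod_{j=1}^kq_{t_j-1}\prod_{1\le s<t_k,\ s\notin\{t_1,\dots,t_k\}}\phi(x_{s-1}).\tag{9}
$$
For $n<t_k$ we have $x_n\ge\mu^m\gamma\ge\mu$, so $\phi(x_n)$ and $d_n$ are at least $\mu$.

Call a fire a *repeat* if the firing component belongs to $\{1,\dots,L\}$ or has fired before. In the state $b$, component $i$ has the potential it would have if it had fired at step $1-i$. So, as long as there has been no repeat, the terms of $d_n$ with $s>-L$ are terms of $D_n$. The remaining terms of each sum total at most $\gamma M\mu^L$. Thus $D_n=d_n+O(\mu^L)$.

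By (3), in the absence of earlier repeats, a failure at step $n+1$ has conditional probability $q_n(1+O(\mu^L))$. A fire which is not a repeat has conditional probability $\phi(x_n)(1+\tilde O(1/N))$. Since $t_k=O(L)$, the histories without repeats contribute the right side of (9).

Whatever the earlier firing components were, a failure has conditional probability at most $Cq_n$, a fire at most $\phi(x_n)$, and a repeat at most $(L+n)/N$. Summing over the time of a repeat shows that the remaining histories contribute a fraction $\tilde O(1/N)$ of the right side of (9). This proves the claim.

*Step 2: away from a transition.* Choose $\delta_0=\delta_0(\Gamma)>0$ so that $(1-\delta_0)(\mu+\mu^{-1}-1)\ge1$ for all $\mu$ allowed by (A′). Suppose $\delta\ge\delta_0$, and take $k=m$.

Since $x_n\ge1$ for $n<t_m$, the product in (9) equals $N^{-m}\prod_jd_{t_j-1}$. By (7), the patterns outside $\mathcal T_m$ contribute $\tilde O(\mu^L)$ to $\kappa$. So (8) gives
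$$\pi(b)=N^{-m}\big(\kappa(\mu,\gamma)+\tilde O(1/N)\big).$$
This is the assertion, because $\lambda\ge\delta_0N^{-m}$ and the second term of $\Lambda_N$ is $O(N^{-m-1})$.

*Step 3: near a transition.* Suppose $\delta<\delta_0$, and take $k=m+1$. Since $\gamma\ge(1-\delta)/\mu$, the choice of $\delta_0$ ensures that $\mu x+w\ge1$ whenever $x\ge1-\delta$. This has two consequences.

First, by (1),
$$h(x)=(1-x)_+h(\mu x)\qquad\text{for }1-\delta\le x\le\gamma.\tag{10}$$
Second, $x_n\ge1$ for all $n<t_{m+1}$ except possibly $n=t_m$, where $x_n\ge1-\delta$. So the second product in (9) is $1+O(\delta)$, and it equals $1$ if $t_{m+1}=t_m+1$.

Split the factor $q_{t_{m+1}-1}$ into its two summands. The first summand can be nonzero only if $t_{m+1}=t_m+1$, and it is at most $\delta$. By (10), its contribution to (8) is
$$
N^{-m}\sum_{t\in\mathcal T_m}\Big(\prod_{j=1}^md_{t_j-1}\Big)\big[h(x_{t_m})+\tilde O(\delta/N)\big]=N^{-m}\kappa(\mu,\gamma)+\tilde O(\lambda/N).
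$$
The second summand contributes
$$
N^{-m-1}\Big[\sum_{t\in\mathcal T_{m+1}}h(x_{t_{m+1}})\prod_{j=1}^{m+1}d_{t_j-1}+\tilde O\Big(\delta+\frac1N\Big)\Big].\tag{11}
$$

It remains to replace $\gamma$ in this sum by $\gamma^*=\mu^{-m}=\gamma+O(\delta)$. For a given pattern, $x_n/\gamma$ does not depend on $\gamma$. The term of $d_n$ indexed by $s$ thus changes by $O(\min(\delta,\mu^{n-s}))$, and $d_n$ changes by $O(L\delta+\mu^L)$.

For $h$, run the one-dimensional chains with parameters $\gamma$ and $\gamma^*$ from $\gamma z$ and $\gamma^*z$, with the same driving variables. While they agree, their positions remain in the ratio $\gamma:\gamma^*$. They therefore disagree by time $n_2$ with probability $O(n_2\delta)$. By Lemma 4.5(b) and Remark 4.1, the corresponding values of $h$ differ by $\tilde O(\delta)+O(N^{-m-3})$.

Finally, (7) at $\gamma^*$ allows us to restore the patterns outside $\mathcal T_{m+1}$. Hence (11) equals $N^{-m-1}\kappa(\mu,\gamma^*)+\tilde O(\lambda/N)$, which completes the proof. ∎

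We can now prove the main result.

**Theorem 5.2.** *Assume* (A′). *Uniformly in the initial state $u\in\Omega$,*
$$
\Lambda_N\,\mathbb E_u\tau=1-H(u)+\tilde O(1/N),\tag{12}
$$
*and, uniformly also in $t\ge C(\log N)^C/N$,*
$$
\mathbb P_u(\Lambda_N\tau>t)=(1-H(u))\,e^{-t}+\tilde O(1/N).\tag{13}
$$
*Here $H(u)=0$ on $[1,\gamma]^N$ and $H(u)=O(1/N)$ on $\mathbf B$. In particular, for fixed $0<\mu<1$ and $\gamma\ge1$, and initial states in either of these sets,*
$$
\mathbb E_u\tau\sim\frac{N^m}{\kappa(\mu,\gamma)},\qquad \frac{\tau}{\mathbb E_u\tau}\Longrightarrow\mathrm{Exp}(1).
$$

*Proof.* A state of $\mathbf B$ is within $\varepsilon$ of $(\gamma,\dots,\gamma)$, so $H\le M\varepsilon$ on $\mathbf B$.

Let $Q\le\tau$ be the number of calm times. A calm time $n$ is the last one exactly when step $n+1$ is a failure and no run of $L$ fires follows. Since $\tau<\infty$ almost surely, decomposing according to the last calm time gives
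$$
\mathbb P_u(\nu<\infty)=\mathbb E_u\sum_{n\text{ calm}}\pi(U_n).\tag{14}
$$
Call a calm time *clean* if its last $L$ fires come from distinct components. By Lemmas 3.1, 3.3 and 5.1, we have $\pi(U_n)=\Lambda_N+\tilde O(\lambda/N)$ at clean times, and $\pi(U_n)=\tilde O(\lambda)$ at all calm times. Lemma 5.1 also gives $\Lambda_N=\tilde O(\lambda)$.

If a calm time $n$ is not clean, there is a step $s\in(n-L,n]$ with $Y_{s-1}=1$ and $I_s$ equal to one of the preceding $L$ indices. Since $I_s$ is independent of $\mathcal F_{s-1}$, the expected number of such steps is at most $(L/N)\mathbb E_uF$. Each of them affects at most $L$ calm times. So the expected number of calm times that are not clean is at most $(L^2/N)\mathbb E_u\tau$.

Insert these estimates in (14), and use $\mathbb E_u\tau\le C/\lambda$ and Lemma 4.5(c). We obtain
$$
\Lambda_N\,\mathbb E_uQ=1-H(u)+\tilde O(1/N).\tag{15}
$$

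It remains to count the times in $[1,\tau]$ that are not calm. At most $\min(\nu,\tau)$ of them precede the first calm time. The others form intervals, each beginning with a failure right after a calm time. By Lemma 3.3 and (3), such a failure has conditional probability at most $\varepsilon+\gamma\mu^L=O(1/N)$. By Lemma 4.5(a), the resulting interval has conditional mean length $\tilde O(1)$. Therefore
$$
0\le\mathbb E_u(\tau-Q)\le\tilde O(1)\big(1+\mathbb E_uQ/N\big).
$$
Multiplying by $\Lambda_N=O(1/N)$ and using (15) proves (12).

In particular, $\Lambda_NT=1+\tilde O(1/N)$ and $\mathbb E_u\tau/T=1-H(u)+\tilde O(1/N)$, with $T=\mathbb E_b\tau$. Now (13) follows from Theorem 5.1(b). ∎

### 5.3 Weak leakage

When $\mu$ tends to one, Theorem 5.1 connects the polynomial scales with an exponential one.

**Corollary 5.3.** *Fix $\gamma>1$, let $\mu=\mu_N\to1$, and start the system in $\mathbf B$.*

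*(a) If $N/M\to\infty$, then $\log\mathbb E\tau\sim(\log\gamma)\,M\log(N/M)$.*

*(b) If $N/M$ equals a sufficiently large constant, depending on $\gamma$, then $\log\mathbb E\tau$ is of exact order $N$.*

*In both cases $\tau/\mathbb E\tau$ converges in law to $\mathrm{Exp}(1)$.*

*Proof.* We have $m\sim M\log\gamma$, and Theorem 5.1(a) gives
$$\log\mathbb E\tau=m\log(N/M)+O(M+\log N).$$
Since $\log N=\log(N/M)+\log M$, both (a) and (b) follow. The same estimate shows that $\eta\to0$ in Theorem 5.1(b) once $N/M$ exceeds a large constant. ∎

### 5.4 The critical and subcritical cases

For $\gamma\le1$ the firing probability is linear on $\Omega$. The approximate martingale property observed in [4, Section 4.3] can then be turned into a formula for the mean.

**Proposition 5.4.** *Suppose $1/\Gamma\le\gamma\le1$, $\ 1/\Gamma\le\mu\le1-1/\Gamma$ and $N\ge2/w$. Uniformly in $u\in\Omega$,*
$$
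\mathbb E_u\tau=\frac{\|u\|}{(1-\mu)(1-\gamma)+1/N}+O(1).
$$

*Proof.* Put $\theta=(1-\mu)(1-\gamma)=1-\mu-w$ and $a_n=\|U_n\|$. Then $a_n=\mathbb P(Y_{n+1}=1\mid\mathcal F_n)$ and
$$a_{n+1}=\mu a_n+Y_{n+1}\Big(w-\frac{w+\mu U_n(I_{n+1})}N\Big).$$
Let $c_n=N^{-1}\sum_iU_n(i)(1-U_n(i))$, so that $0\le c_n\le a_n(1-a_n)$. We get
$$
\mathbb E[a_{n+1}-a_n\mid\mathcal F_n]=-\Big(\theta+\frac{1-\theta}N\Big)a_n+\frac{\mu c_n}N.\tag{16}
$$
This drift lies between $-(\theta+1/N)a_n$ and $-(\theta+w/N)a_n$. Hence $\mathbb EF=\sum_n\mathbb Ea_n\le(\theta+w/N)^{-1}$, and $\mathbb Ea_n\to0$.

The coefficient of $Y_{n+1}$ above is at least $w/2$, so $\operatorname{Var}(a_{n+1}\mid\mathcal F_n)\ge w^2a_n(1-a_n)/4$. Summing the increments of $\mathbb Ea_n^2$ gives
$$
\frac{w^2}4\sum_n\mathbb E[a_n(1-a_n)]\le1+2\Big(\theta+\frac1N\Big)\mathbb EF\le C.
$$
Summing (16) now yields $\|u\|=(\theta+(1-\theta)/N)\,\mathbb EF+O(1/N)$. Therefore
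$$\mathbb EF=\frac{\|u\|}{\theta+1/N}+O(1).$$

By Lemma 3.1, step $n+1$ is a failure followed by a later fire with conditional probability at most $M(1-a_n)a_n$. Hence $\mathbb E(\tau-F)\le C$, which completes the proof. ∎

## 6 Examples

Throughout this section the system starts in $\mathbf B$.

**The first scale.** If $w\ge1$, a single fire brings the one-dimensional chain to $[1,\gamma]$. So $h(x)=\prod_{j\ge0}(1-\mu^jx)$ on $[0,1]$. If also $\mu\gamma<1$, then $m=1$ and $d_0=1$, and
$$
\mathbb E\tau\sim\frac N{\prod_{j\ge1}(1-\mu^j\gamma)}.
$$

**A transition line.** Let $\mu\le1/2$ and $\gamma=1/\mu$, so that $w\ge1$ and $m=2$. Then $d_0=1$. The factor $d_{t_2-1}$ equals $M$ if $t_2=2$, and $1$ otherwise. With $h$ as in the previous example,
$$
\frac{N^2}{\mathbb E\tau}\longrightarrow Mh(\mu)+\sum_{k\ge1}h\big(1-(1-\mu)\mu^k\big).
$$
The expression $\lceil\log\gamma/\log(1/\mu)\rceil$, also used for $m$ in [4], equals $1$ here. On the transition lines it underestimates the exponent by one.

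**The passage between two scales.** Fix $\mu$, an integer $k\ge1$ and $a>0$, and take $\gamma=\mu^{-k}(1-a/N)$. For large $N$ we have $m=k$ and $\delta=a/N$, and only the pattern $t_j=j$ has $x_{t_m}<1$. Theorem 5.2, formula (10) and the continuity estimates that follow (11) give
$$
\frac{N^{k+1}}{\mathbb E\tau}\longrightarrow\kappa(\mu,\mu^{-k})+a\,h(\mu)\prod_{j=1}^{k}\ \sum_{i\ge0}\big(1-\mu^{-j}(1-\mu^i)\big)_+,
$$
where $h$ is evaluated at the parameter $\gamma=\mu^{-k}$.

**A case simulated in [4].** For $w=0.8$ and $\mu=0.56$ we have $m=2$ and $x_{t_2}=\mu\gamma-w\mu^{t_2-1}$. This is below one exactly when $2\le t_2\le7$. Six patterns therefore contribute to the prefactor, and in five of them the two failures are not consecutive.
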